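# When Is a Two Tower Model Harder to Learn than Both of Its Towers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for two tower recommenders are usually governed by the more complex tower. We ask whether this is a property of the inner product itself. We allow arbitrary bounded, absolutely convex tower classes, any embedding dimension under a norm constraint, and any joint law of users and items. Suppose the towers have metric entropies of order $\delta^{-a}$ and $\delta^{-b}$. We prove that the exponent $\max\{a,b\}$ is guaranteed if and only if at least one of $a,b$ lies outside the interval $(1,2)$. When both lie inside, the minimax rate can be polynomially slower than that of either tower. In terms of $\kappa(a)=a/(2-a)$, the complexity of the model is then at most the product of the two tower complexities, and it can be almost twice their sum.

## 1 Introduction

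A two tower recommender scores a user and an item by the inner product of two learned embeddings. Jaiswal [1] studies embeddings of fixed dimension $p$ with $\beta$-Hölder coordinates. For $|\Omega|$ observed ratings, the rate obtained there is $|\Omega|^{-2\beta/(2\beta+\max\{d_u,d_i\})}$ up to logarithms, where $d_u,d_i$ are the intrinsic dimensions of the user and item features. That paper attributes the appearance of a maximum, in place of a sum, to the inner product structure. We call this behavior the *maximum rule*.

At fixed $p$ the rule holds for any towers, since one can cover the $2p$ coordinates separately. That argument gives nothing when the embedding is wide and is controlled only by a norm penalty. The model class is then the convex hull of all products of a user function and an item function. Moreover, a platform decides which items each user sees, so users and items are dependent in the data. Does the maximum rule survive?

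**Contributions:** We determine exactly the pairs of entropy exponents $(a,b)$ for which it does. Theorem 4.1 proves the rule outside the square $(1,2)^2$ and gives a multiplicative bound inside it. Theorem 4.6 shows that the rule fails at every point of the square, and Theorem 4.7 shows that even an additive rule for $\kappa$ fails. Theorem 4.8 recovers the maximum rule when users and items are independent, or when one tower's exponent comes from a VC-type dictionary.

## 2 Prior Work

**Two Tower Models:** Besides [1], Zhao and Li [2] bound the Rademacher complexity of a dual encoder by the sum of the tower complexities times the embedding dimension. Such global bounds do not distinguish entropy exponents below 2, which is where the transition found here occurs.

**Convex Hulls and Products:** If a dictionary has covering numbers $O(\delta^{-2\kappa})$, its convex hull has entropy exponent at most $2\kappa/(\kappa+1)$ [3, Theorem 2.6.9]. For products of two dictionaries, this adds the two values of $\kappa$.

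Multiplicativity of factorization norms controls the discrepancy of product set systems [4], and our upper bound uses a Gaussian factorization of the kind introduced in [5]. Inside the square, multiplicativity alone leads to $1/c\ge 1/a+1/b-1$ for the exponent $c$ of the model. At $a=b=4/3$ this gives $c\le2$, whereas Theorem 4.1 gives $c\le 8/5$.

**Related Separations:** Continuous functions with $\ell^p$ Fourier coefficients do not form an algebra when $1<p<2$ [6]. That statement concerns one measure and one basis, while our towers must be simple under every measure. Our construction was suggested by the observation in [7] that a weak interaction creates entanglement faster from an already entangled state. The subsampling step in Lemma 4.4 adapts an idea from cut-norm sampling [8].

## 3 Preliminaries

Let $\mathcal N$ denote covering numbers. The *entropy exponent* of a class $\mathcal F$ of functions into $[-1,1]$ is
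$$\alpha(\mathcal F)=\inf\Big\{a>0:\ \sup_\mu\log\mathcal N(\delta,\mathcal F,L^2(\mu))=O(\delta^{-a})\Big\},$$
where $\mu$ ranges over finitely supported probability measures.

A *tower class* is an absolutely convex class of functions into $[-1,1]$. It *$\gamma$-shatters* a finite set $T$ if its restriction to $T$ contains $[-\gamma,\gamma]^T$. Let $\mathrm{fat}_\gamma$ be the largest size of such a set. Mendelson and Vershynin [9] proved that $\log\mathcal N(\delta,\mathcal F,L^2(\mu))\le C\,\mathrm{fat}_{\delta/C}\log(2/\delta)$. Together with the elementary converse, this shows that $\alpha(\mathcal F)$ is also the growth exponent of $\mathrm{fat}_\gamma$ in $1/\gamma$.

For $0<a<2$ we call $\kappa(a)=a/(2-a)$ the *hull dimension*. Equivalently,
$$\frac1a=\frac12+\frac1{2\kappa(a)}.$$

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\|\cdot\|_*$ for the nuclear norm. For a matrix $A$, let $\gamma_r(A)$ be the largest $\gamma$ at which the absolutely convex hull of its rows shatters some $r$ columns. The constant $C$ may change from line to line.

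### 3.1 Two Tower Recommendation Model

Let $\mathcal F$ and $\mathcal G$ be tower classes on users and on items. The embeddings are $(s_jf_j(x))_{j\le p}$ and $(t_jg_j(\tilde x))_{j\le p}$, where $f_j\in\mathcal F$, $g_j\in\mathcal G$ and $|s|,|t|\le1$. This is the constrained form of weight decay on the output scales. As $p$ varies, the scores form the class
$$\mathcal R=\mathcal R(\mathcal F,\mathcal G)=\operatorname{absconv}\{f(x)g(\tilde x):f\in\mathcal F,\ g\in\mathcal G\}.$$

We observe $|\Omega|$ independent pairs from an arbitrary law $\mu_{ui}$, with ratings in $[-1,1]$ whose conditional mean is $R^*\in\mathcal R$. The usual measurability conventions apply. Let $\mathcal M_{|\Omega|}$ be the minimax squared $L^2(\mu_{ui})$ risk over all such laws. If $0<\alpha(\mathcal R)<\infty$, then
$$\limsup_{|\Omega|\to\infty}\frac{\log\mathcal M_{|\Omega|}}{\log|\Omega|}=-\frac2{2+\alpha(\mathcal R)}.\tag{1}$$
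The upper bound is [10, Theorem 2(ii)]. The lower bound is Assouad's lemma on a $\gamma$-shattered set, with $|\Omega|\asymp\mathrm{fat}_\gamma/\gamma^2$. The same formula holds for each tower alone, so it suffices to compare entropy exponents.

## 4 Asymptotic Behaviors

### 4.1 Problem Formulation and Analysis

We say that the maximum rule holds at $(a,b)$ if $\alpha(\mathcal R)\le\max\{a,b\}$ for all tower classes with $\alpha(\mathcal F)\le a$ and $\alpha(\mathcal G)\le b$.

**Theorem 4.1.** *Let $a,b>0$, $\alpha(\mathcal F)\le a$ and $\alpha(\mathcal G)\le b$.*

1. *If $(a,b)\notin(1,2)^2$, then $\alpha(\mathcal R)\le\max\{a,b\}$.*
2. *If $(a,b)\in(1,2)^2$, then $\alpha(\mathcal R)\le c$, where $c<2$ is defined by $\kappa(c)=\kappa(a)\kappa(b)$.*

Thus a single tower of exponent at most 1 secures the maximum rule, whatever the other tower is. By (1), two towers with exponents below 2 always give a rate polynomially faster than $|\Omega|^{-1/2}$. All proofs are in Appendix A.

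### 4.2 Limits of Robust Convergence

The lower bounds rest on four lemmas. The first reduces the problem to finite matrices.

**Lemma 4.2.** *Let $a,b,c>1$. Suppose that for arbitrarily large $m$ there are $m\times m$ matrices $A,B$ with*
$$\gamma_r(A)\le r^{-1/a},\quad \gamma_r(B)\le r^{-1/b}\quad(1\le r\le m),\qquad \|A\circ B\|_*\ge m^{2-1/c}.$$
*Then there are tower classes on countable sets with $\alpha(\mathcal F)=a$, $\alpha(\mathcal G)=b$ and $\alpha(\mathcal R)\ge c$.*

We build the matrices at random. Let $k\to\infty$, let $m=\binom kJ\to\infty$, and assume that
$$\tau:=\sqrt{6\log m/k}\le1.$$
Independently draw $w_1,\dots,w_m$ uniformly from $\{\pm1\}^k$ and $x_1,\dots,x_m$ from $N(0,I_k)$. Put $\xi_i=\operatorname{sgn}x_i$. For $v\in\{\pm1\}^k$ define
$$z(v)=\sum_lv_l,\qquad K_j(v)=\binom kj^{-1/2}\sum_{|S|=j}\prod_{l\in S}v_l.$$
The $K_j$ form an orthonormal basis of the symmetric functions on the cube. The next three lemmas hold with probability tending to one.

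**Lemma 4.3.** *Let $1<a<2$, $0<\theta\le1/2$, and $A_{hi}=\exp(\theta\langle w_h,x_i\rangle-\theta^2k/2)$. For all $1\le r\le m$,*
$$r^{1/a}\gamma_r(A)\le Ck\exp(2\theta^ak+5\theta\tau k).$$

**Lemma 4.4.** *Let $\psi,\varphi$ be real functions on the cube such that $\psi-\varphi$ has at most $s_0$ nonzero Walsh coefficients. Suppose $\varphi$ is symmetric and $|\varphi(v)|\le M$ whenever $|z(v)|\le\tau k$. Put $B_{hi}=\psi(w_h\circ\xi_i)$. For all $\max\{1,4s_0\}\le r\le m$,*
$$\sqrt r\,\gamma_r(B)\le Ck^{3/2}\big(\|\varphi\|_2\,(m/r)^\tau+Mr^{-1/6}\big).$$

These two lemmas control all subsets of columns at once, which makes each tower simple under every distribution. The last lemma detects complexity in the product.

**Lemma 4.5.** *For a function $\Psi(w,x)$, put $Y=\Psi(w_1,x_1)K_J(w_1\circ\xi_1)$ and $\rho=\mathbb EY$. If $\mathbb EY^2=o(m\rho^2)$, then*
$$\|(\Psi(w_h,x_i))_{h,i}\|_*\ge |\rho|\,m^{3/2}/(2k).$$

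**Theorem 4.6.** *For every $(a,b)\in(1,2)^2$ there are tower classes with $\alpha(\mathcal F)=a$, $\alpha(\mathcal G)=b$ and $\alpha(\mathcal R)>\max\{a,b\}$. Hence the maximum rule holds at $(a,b)$ if and only if $(a,b)\notin(1,2)^2$.*

Both endpoints of the interval appear in the construction. Let $a\le b$. Multiplying a polynomial tower of degree about $\eta k$ by the exponential tower raises its degree. On the logarithmic scale, this gains about $\theta\eta^{1-1/b}k$ in complexity and costs about $(\theta^a+\theta\sqrt{\eta\log(1/\eta)})k$ in normalization. The gain can be made to dominate the first cost because $a>1$, and the second because $b<2$.

The loss in Theorem 4.6 is small, but it can be made large.

**Theorem 4.7.** *For every $\varepsilon>0$ and all sufficiently large $\kappa$, there are two tower classes of hull dimension $\kappa$ such that $\mathcal R$ has hull dimension at least $(4-\varepsilon)\kappa$.*

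#### 4.2.1 Guarantees under Additional Structure

**Theorem 4.8.**

1. *Let $\mathcal F=\operatorname{absconv}\mathcal D$, where $\mathcal D$ takes values in $[-1,1]$ and $\sup_\mu\mathcal N(\delta,\mathcal D,L^2(\mu))=O(\delta^{-2\kappa})$. For every tower class $\mathcal G$,*
$$\alpha(\mathcal R)\le\max\{2\kappa/(\kappa+1),\ \alpha(\mathcal G)\}.$$
2. *For any tower classes and any $b>\max\{\alpha(\mathcal F),\alpha(\mathcal G)\}$, we have $\log\mathcal N(\delta,\mathcal R,L^2(\mu_u\otimes\mu_i))=O(\delta^{-b})$, uniformly over finitely supported marginals.*

Part 1 covers shallow networks with bounded weights and boosted trees of fixed depth. For two dictionaries, it improves the sum given by [3] to a maximum. Its proof follows the idea of multilevel range searching: the second tower is decomposed anew on each piece of the first. Part 2 is a standard hyperbolic cross argument, included to show that the failures above require dependence between users and items.

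## 5 Summary and Outlook

The inner product guarantees the maximum rule at unbounded embedding dimension exactly when some tower has entropy exponent outside $(1,2)$. Otherwise, dependent exposure can make the model harder than both towers. For two towers of large hull dimension $\kappa$, the worst case lies between $(4-o(1))\kappa$ and $\kappa^2$. Its order of growth remains open.

## A Deferred Proofs

### A.1 Gaussian Widths

Let $V$ be a subset of a Euclidean space, $E$ a subspace, and $\mathbf g$ a standard Gaussian vector. Put
$$W_E(V)=\mathbb E\sup_{v\in V}|\langle P_E\mathbf g,v\rangle|,$$
and omit $E$ when it is the whole space. This quantity increases with $E$, is subadditive under sums of sets, and is unchanged by absolutely convex hulls. Also $W(TV)\le\|T\|W(V)$ for linear $T$, and $\sup_{v\in V}|v|\le2W(V)$. With the last fact, Gaussian concentration and Chevet's inequality give, respectively,
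$$W_E\Big(\bigcup_{l\le N}V_l\Big)\le C\sqrt{\log 2N}\,\max_lW_E(V_l),\qquad W(U\otimes U')\le C\,W(U)W(U').\tag{2}$$

**Shattering.** If $\operatorname{absconv}V\supset[-\gamma,\gamma]^n$, then
$$\gamma\dim E\le2W_E(V).\tag{3}$$
Indeed, $\mathbb E\|P_E\mathbf g\|_1=\sqrt{2/\pi}\sum_i(P_E)_{ii}^{1/2}\ge\frac12\dim E$.

**Factorizations.** Say that $V\subset\mathbb R^n$ has a *$(D,\Gamma)$-factorization* if $V\subset\Phi U$, where $\Phi$ is an $n\times D$ matrix with rows of norm at most 1 and $W(U)\le\Gamma$. At most $q$ singular values of $\Phi$ exceed $\sqrt{n/q}$. Hence, for each $q>0$, some $E$ of codimension at most $q$ satisfies
$$W_E(V)\le\Gamma\sqrt{n/q},\qquad\text{with }W_E(V)=0\text{ if }D\le q.\tag{4}$$
If $V'$ has a $(D',\Gamma')$-factorization, tensoring the rows and using (2) gives $V\circ V'$ a $(DD',C\Gamma\Gamma')$-factorization.

Let $\|A\|_{\rm fac}$ be the infimum of $\max_h|u_h|\max_i|v_i|$ over representations $A_{hi}=\langle u_h,v_i\rangle$. This norm dominates the entries and is submultiplicative under $\circ$. Suppose an $m\times r$ matrix is $A=A_0+A_1+A_2$, where $\operatorname{rank}A_0\le r/2$, $\|A_1\|_{\rm fac}\le\Gamma$, and the rows of $A_2$ have norm at most $\Gamma$. Apply (4) to the rows of $A_1$ with $q=r/4$, and intersect the resulting subspace with $\ker A_0$. Then (2) and (3) give
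$$r\,\gamma_r(A)\le C\Gamma\sqrt{\log2m}.\tag{5}$$

**From entropy to width.** For an absolutely convex $V$, let $e_l(V)$ be the least radius at which $2^{l-1}$ Euclidean balls cover $V$. Pisier's inequality ([11, Theorem 9.1]; see [12, Lemma 2.1]) states that
$$\inf_{\operatorname{codim}E<t}W_E(V)\le C\sum_{l\ge t/C}e_l(V)\,l^{-1/2}(1+\log l).$$
Suppose $\alpha(\mathcal F)<a<2$. Then for every finitely supported $\mu$ and every $t\ge1$, there is $E\subset L^2(\mu)$ with
$$\operatorname{codim}E<t,\qquad W_E(\mathcal F)\le Ct^{1/2-1/a},\tag{6}$$
where $C$ does not depend on $\mu$ or $t$.

### A.2 Proof of Theorem 4.1

By increasing the exponents and taking limits, it suffices to assume $\alpha(\mathcal F)<a$ and $\alpha(\mathcal G)<b$ and to treat three cases: $a=b>2$, $a=b<1$, and $1<a,b<2$. The range $\min\{a,b\}\le1\le\max\{a,b\}<2$ follows from the third case, because $\kappa(1)=1$.

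Suppose $\mathcal R$ $\gamma$-shatters $n$ pairs. Evaluating the towers on these pairs gives sets $F,G\subset[-1,1]^n$. The symbol $\lesssim$ hides constants and powers of $\log 2n$.

**Case $a=b>2$.** The set $F\circ G$ has entropy $O(\delta^{-b})$ at Euclidean radius $\delta\sqrt n$. Dudley's integral, truncated at $\delta=n^{-1/b}$, gives $W(F\circ G)\le Cn^{1-1/b}$. By (3), $\gamma\le Cn^{-1/b}$.

**Decomposition for $a,b<2$.** Put $L=\lfloor\log_2n\rfloor+1$. Intersecting the subspaces from (6) for $t=1,2,4,\dots$ gives a chain $\mathbb R^n=E_0\supset\dots\supset E_L=\{0\}$ with
$$\operatorname{codim}E_j<2^{j+1},\qquad W_{E_j}(F)\le C\sqrt n\,2^{j(1/2-1/a)}.$$
Let $P_j$ be the projection onto $E_j\ominus E_{j+1}$. Then $\sum_{j<L}P_j=I$ and $\operatorname{rank}P_j<2^{j+2}$. Define $\tilde P_j$ from $G$ in the same way.

By Markov's inequality, at least $n/2$ coordinates $i$ satisfy
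$$|P_je_i|^2,\ |\tilde P_je_i|^2\le16L\,2^j/n\qquad\text{for all }j.$$
Restrict to these coordinates, which are still shattered. Let $F_j$ and $G_l$ be the restrictions of $P_jF$ and $\tilde P_lG$.

Since $(P_jf)_i=\langle P_je_i,P_jf\rangle$, the set $F_j$ has a $(2^{j+2},\Gamma_j)$-factorization with $\Gamma_j\lesssim2^{j(1-1/a)}$, and similarly for $G_l$. Apply (4) to each $F_j\circ G_l$ with $q=n/(4L^2)$, and intersect the subspaces. We obtain $E$ with $\dim E\ge n/4$ and
$$W_E(F_j\circ G_l)\lesssim2^{j(1-1/a)+l(1-1/b)},\qquad W_E(F_j\circ G_l)=0\ \text{ if }2^{j+l+4}\le q.\tag{7}$$

**Case $a=b<1$.** Every nonzero term in (7) is $\lesssim n^{1-1/b}$. Summing and using (3) gives $\gamma\lesssim n^{-1/b}$.

**Case $1<a,b<2$.** We first show that $W(V\circ G)\lesssim W(V)$ for every $V$. By [13],
$$\log\mathcal N(\delta,G,\|\cdot\|_\infty)\le C(1+\mathrm{fat}_{\delta/C}(\mathcal G))\log^2(2n/\delta).$$
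Chaining therefore gives $G\subset\sum_{s\ge0}\Delta_s$, where the elements of $\Delta_s$ have supremum norm at most $C2^{-s}$ and $\log|\Delta_s|\le C2^{sb}(s+\log2n)^2$. By (2),
$$W(V\circ G)\le C\sum_{s\ge0}2^{-s(1-b/2)}(s+\log2n)\,W(V)\lesssim W(V).$$

Now put $t=n^{2/b-1}$ and split
$$F\circ G\subset\sum_{2^j\le t}\sum_lF_j\circ G_l+\sum_{2^j>t}F_j\circ G.$$
Use (7) on the first sum and the preceding estimate on the second. By (3),
$$\gamma n\lesssim t^{1-1/a}n^{1-1/b}+\sqrt n\,t^{1/2-1/a}=2\,n^{1/2-1/(2\kappa(a)\kappa(b))}.$$
Thus $\gamma\lesssim n^{-1/c}$, as required. ∎

### A.3 Proofs of Lemmas 4.2–4.5

**Proof of Lemma 4.2.** Place a sequence of the matrices $A$ on disjoint blocks of users, extending their rows by zero. For each $r$, add a further block carrying the cube $[-r^{-1/a},r^{-1/a}]^r$. Let $\mathcal F$ be the absolutely convex hull of all these functions. It is bounded by 1 because $\gamma_1(A)\le1$, and the cubes give $\alpha(\mathcal F)\ge a$.

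Suppose $T$ is $\gamma$-shattered, and let $T_l$ be its parts in the blocks. The gauge of $\mathcal F|_T$ is the sum of the gauges of the blocks. Each cube $[-\gamma,\gamma]^{T_l}$ contains a point of gauge at least $\gamma|T_l|^{1/a}$. Hence
$$1\ge\gamma\sum_l|T_l|^{1/a}\ge\gamma|T|^{1/a},$$
and $\alpha(\mathcal F)=a$. Construct $\mathcal G$ from the matrices $B$ in the same way.

In a matrix block of size $m$, let $\mu$ be uniform on the $m$ pairs consisting of user $i$ and item $i$. In $L^2(\mu)$, the class $\mathcal R$ contains
$$\Big\{m^{-1}\sum_hu_h(A\circ B)_{h,\cdot}\ :\ |u|^2\le m\Big\}.$$
This is an ellipsoid whose semiaxes $\sigma_r$ are the singular values of $(A\circ B)/m$. Its entropy at radius $\sigma_r/2$ is at least $r\log2$.

If $\max\{1,\alpha(\mathcal R)\}<c'<c$, it follows that $\sigma_r\le Cr^{-1/c'}$. Then $\|A\circ B\|_*\le Cm^{2-1/c'}$, a contradiction for large $m$. ∎

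For the next two proofs, note that with probability at least $1-4/m$,
$$|\langle w_h,x_i\rangle|\le\tau k\quad\text{and}\quad|\langle w_h,\xi_i\rangle|\le\tau k\qquad\text{for all }h,i.\tag{8}$$

**Proof of Lemma 4.3.** In the orthonormal Hermite basis $(p_\nu)$,
$$A(w,y):=e^{\theta\langle w,y\rangle-\theta^2k/2}=\sum_{\nu\in\mathbb N_0^k}c_\nu w^\nu p_\nu(y),\qquad c_\nu=\prod_l\frac{\theta^{\nu_l}}{\sqrt{\nu_l!}}.$$
Here $\sum_\nu c_\nu^a\le(1-\theta^a)^{-k}\le Z:=e^{2\theta^ak}$.

Fix $r$, and put $\Gamma=Zr^{1-1/a}$ and $U=7\Gamma e^{3\theta\tau k}$. Write $A=A'+A''$, where $A'$ contains the terms with $c_\nu>r^{-1/a}$. Their coefficients sum to at most $\Gamma$, and the squares of the other coefficients sum to at most $Zr^{1-2/a}\le\Gamma^2/r$. Thus, for Gaussian $y$,
$$A'(w,y)=\langle\phi(w),\chi(y)\rangle,\quad|\phi(w)|^2\le\Gamma,\quad\mathbb E|\chi(y)|^2\le\Gamma,\quad\mathbb EA''(w,y)^2\le\Gamma^2/r.$$

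Call $(y_1,\dots,y_r)\in\mathbb R^{kr}$ *good* if
$$\sum_i|\chi(y_i)|^2\le8r\Gamma,\qquad \sum_i\min\{A''(w,y_i)^2/U^2,\,1\}\le2k\quad\text{for all }w\in\{\pm1\}^k.$$
The first condition fails with probability at most $1/8$. For each $w$, the second sum has independent terms in $[0,1]$ with total mean at most 1, so its exponential moment is at most $e^2$. The second condition therefore fails with probability at most $2^ke^{2-2k}$. For large $k$, the good set is closed and has Gaussian measure at least $1/2$.

By Gaussian isoperimetry, a Gaussian tuple lies farther than $\tau\sqrt{rk}$ from the good set with probability at most $m^{-3r}$. Take a union bound over all $r$ and all $T\subset[m]$ of size $r$. With probability tending to one, every such $T$ has a good tuple $(y_i)_{i\in T}$ with
$$\sum_{i\in T}|x_i-y_i|^2\le r\tau^2k.$$
Retain the indices with $|x_i-y_i|\le2\tau\sqrt k$ and $|\chi(y_i)|^2\le32\Gamma$. There are at least $r/2$ of them.

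On the retained columns, the matrix $A'(w_h,y_i)$ has factorization norm at most $6\Gamma$. By (8), $A(w_h,y_i)\le e^{3\theta\tau k}$, so $|A''(w_h,y_i)|\le U$. The truncation in the definition of a good tuple is therefore inactive, and the rows of $A''(w_h,y_i)$ have norm at most $\sqrt{2k}\,U$.

Finally,
$$A_{hi}=\big(A'(w_h,y_i)+A''(w_h,y_i)\big)D_{hi},\qquad D_{hi}=e^{\theta\langle w_h,x_i-y_i\rangle}.$$
The exponential series gives $\|D\|_{\rm fac}\le e^{2\theta\tau k}$. Applying (5) to the retained columns yields $r\gamma_r(A)\le Ck\,\Gamma e^{5\theta\tau k}$. ∎

**Proof of Lemma 4.4.** Rescale so that $M=1$, and put
$$H(w,\xi)=\varphi(w\circ\xi)^2\,\mathbf 1\{|\langle w,\xi\rangle|\le\tau k\}\in[0,1].$$
Fix $r$, and set $\delta=r^{-1/3}$ and $K=4m/r$. Let $\mathcal P$ be the set of probability densities on the cube, relative to the uniform measure, that are bounded by $K$.

*Population bound.* The density $N_\sigma(v)=\prod_l(1+\sigma v_l)$ is constant on a nonempty slice $\{z=\sigma k\}$. It gives that slice mass at least $1/(k+1)$, since the slice is the binomial mode. Hence
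$$H(w,\xi)\le(k+1)\sum_{|\sigma|\le\tau}\pi_\sigma N_\sigma(w\circ\xi),\qquad \pi_\sigma=\mathbb E\big[\varphi^2\mathbf 1\{z=\sigma k\}\big].$$
Two-function hypercontractivity [14] states that $\mathbb E\,g'(w)g(\xi)N_\sigma(w\circ\xi)\le\|g'\|_{1+|\sigma|}\|g\|_{1+|\sigma|}$. Therefore
$$\mathbb E\,g'(w)g(\xi)H(w,\xi)\le(k+1)\|\varphi\|_2^2K^{2\tau}\qquad(g,g'\in\mathcal P).\tag{9}$$

*Transfer to the sample.* Let $\mathcal C$ be the convex hull of the functions $H(w,\cdot)$. For $f\in\mathcal C$ put
$$S(f)=\max_{g\in\mathcal P}\mathbb E\,gf=\min_{0\le t\le1}\{t+K\,\mathbb E(f-t)_+\}.$$
By Hoeffding's inequality and a union bound over the cube, every $f\in\mathcal C$ is uniformly within $\delta$ of an average of $q=\lceil k/\delta^2\rceil$ functions $H(w,\cdot)$. There are at most $2^{kq}$ such averages.

For one such average $f$, with minimizer $t$, the exponential moment bound gives
$$\sum_{i\le m}(f(\xi_i)-t)_+\le2m\,\mathbb E(f-t)_++kq+2k$$
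with failure probability at most $e^{-kq-2k}$. Take a union bound over the averages, over $r\le m\le2^k$, and over the two samples $(\xi_i)$ and $(w_h)$. Since $S$ is 1-Lipschitz in the supremum norm, with probability tending to one,
$$\frac1{|I|}\sum_{i\in I}f(\xi_i)\le2S(f)+Ck^2\delta\qquad\text{for all }f\in\mathcal C,\ |I|\ge r/4,\tag{10}$$
and likewise for $(w_h)$.

Let $|T|=r$ and $|I|\ge r/4$. Apply (10) on $T$ to $f=|I|^{-1}\sum_{h\in I}H(w_h,\cdot)$, and let $g$ attain $S(f)$. Since $H$ is symmetric, the function $\mathbb E_\xi\, g(\xi)H(\cdot,\xi)$ also belongs to $\mathcal C$. Apply (10) to it on $(w_h)_{h\in I}$, and then use (9):
$$\frac1{|I|\,r}\sum_{h\in I,\,i\in T}H(w_h,\xi_i)\le\Theta:=Ck^2\big(\|\varphi\|_2^2(m/r)^{2\tau}+r^{-1/3}\big).$$

By (8), $H$ equals $\varphi^2$ on the sample. So on the columns $T$, fewer than $r/4$ rows of $\varphi(w_h\circ\xi_i)$ have squared norm above $r\Theta$. These rows, together with the contribution of $\psi-\varphi$, form a matrix of rank at most $r/4+s_0\le r/2$. Now apply (5). ∎

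**Proof of Lemma 4.5.** The matrix $Z_{hi}=K_J(w_h\circ\xi_i)$ equals $m^{-1/2}\Phi\tilde\Phi^{\top}$, where the rows of $\Phi$ and $\tilde\Phi$ list the degree-$J$ monomials of $w_h$ and $\xi_i$. These rows are independent, isotropic in $\mathbb R^m$, and of norm $\sqrt m$. The matrix Chernoff bound [15] gives
$$\mathbb P(\|\Phi\|^2\ge km)\le m(e/k)^k\to0,$$
and the same holds for $\tilde\Phi$. Thus $\|Z\|\le k\sqrt m$ with probability tending to one.

The average $m^{-2}\sum_{h,i}\Psi(w_h,x_i)Z_{hi}$ has mean $\rho$. Its variance is at most $2\mathbb EY^2/m=o(\rho^2)$, because terms sharing neither index are independent. Its absolute value is therefore at least $|\rho|/2$ with probability tending to one. Duality of the nuclear and operator norms finishes the proof. ∎

### A.4 Proof of Theorem 4.6

We first record that
$$K_i(v)^2\le(6e^3\log m/j)^j\qquad\text{if }|z(v)|\le\tau k\text{ and }i\le j\le6\log m.\tag{11}$$
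For complex $u$ we have $|\prod_l(1+uv_l)|\le\exp(|u|\tau k+|u|^2k/2)$. For $i\ge1$, Cauchy's estimate at radius $i/(\tau k)$ and the bound $\binom ki\ge(k/i)^i$ give $K_i(v)^2\le(e^3\tau^2k/i)^i$. This expression increases for $i\le\tau^2k=6\log m$, which proves (11). The case $i=0$ is trivial.

**Parameters.** Assume $a\le b$. We choose $\eta>0$ small, then $\theta\in(0,\eta)$ small, and then let $k\to\infty$. Put
$$\lambda=\frac{\theta\eta^{1-1/b}}{64},\qquad J=\lfloor\eta k\rfloor,\qquad\ell=\lfloor\lambda k\rfloor,\qquad j=J-\ell,$$
$$m=\binom kJ,\qquad s=\binom kj,\qquad Q=m/s.$$
Then $j\ge J/2$ and $\tau\le\tau_0:=\sqrt{6\eta\log(e/\eta)}$. As $\eta\to0$ we have $\eta^{\tau_0}\to1$, and $\tau_0=o(\eta^{1-1/b})$ because $b<2$.

**The user tower.** Let $A$ be as in Lemma 4.3. Since $a>1$, the parameters can be chosen so that $2\theta^a+5\theta\tau_0\le\lambda/4$. Then for all $r$,
$$r^{1/a}\gamma_r(A)\le N_A:=Cke^{\lambda k/4}.$$

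**The item tower.** Let $B_{hi}=K_j(w_h\circ\xi_i)$. Its rank is at most $s$, so $\gamma_r(B)=0$ for $r>s$.

Put $\nu=1/b-1/2$. Apply Lemma 4.4 with $\varphi=\psi=K_j$. By (11) we may take $M^2=(C\log(1/\eta))^j$, while $s\ge\eta^{-j}$. For small $\eta$ we therefore have $M\le s^{\min\{\nu,1/6\}}$ and $\tau\le\nu$. Hence, for $r\le s$,
$$r^{1/b}\gamma_r(B)\le Ck^{3/2}\big(r^{\nu-\tau}m^\tau+Mr^{\nu-1/6}\big)\le N_B:=Ck^{3/2}s^\nu Q^\tau.$$

**The product.** Take $\Psi(w,x)=A(w,x)K_j(w\circ\operatorname{sgn}x)$. Weighting the Gaussian law by $A(w,\cdot)$ shifts its mean to $\theta w$. Under that law, the coordinates of $w\circ\operatorname{sgn}x$ are independent with mean $\vartheta=\mathbb P(|N(0,1)|\le\theta)\ge\theta/2$. Keeping only the pairs $S\subset S'$, we get
$$\rho=(sm)^{-1/2}\sum_{|S|=j,\,|S'|=J}\vartheta^{|S\triangle S'|}\ge Q^{1/2}\binom J\ell\vartheta^\ell.$$
We have $Q\ge(2\eta)^{-\ell}$, $\binom J\ell\ge(\eta/2\lambda)^\ell$ and $\eta^\tau\ge1/2$. Therefore
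$$\rho\,Q^{\nu-\tau}\ge\Big(\frac{\eta^{-1/b}}4\cdot\frac\eta{2\lambda}\cdot\frac\theta2\Big)^\ell=4^\ell.\tag{12}$$

In particular $\rho\ge Q^{-1/2}$, so $m\rho^2\ge s\ge\eta^{-J/2}$. Hölder's inequality and the hypercontractive bound $\|K_i\|_6\le5^{i/2}$ [14] give
$$\mathbb EY^2\le e^{5\theta^2k}\,25^J\le(25e^5)^J.$$
For small $\eta$, Lemma 4.5 thus applies. With (12), for large $k$ it gives
$$\frac{\|A\circ B\|_*}{N_AN_B}\ge\frac{m^{2-1/b}\,4^\ell}{Ck^{7/2}e^{\lambda k/4}}\ge m^{2-1/b}e^{\lambda k}\ge m^{2-1/b+\lambda}.$$
All the required events hold together with probability tending to one. Lemma 4.2, applied to $A/N_A$ and $B/N_B$, yields $1/\alpha(\mathcal R)\le1/b-\lambda$. ∎

### A.5 Proof of Theorem 4.7

Fix $\varepsilon\in(0,1/10)$. We write $X\ll Y$ if $X/Y\to0$ as first $k\to\infty$ and then $\kappa\to\infty$. Put
$$\theta=\kappa^{-2},\qquad j=\lfloor(1+\varepsilon)^3\theta^2k\rfloor,\qquad s=\sum_{i\le j}\binom ki,\qquad\Lambda=\frac{\log s}\kappa.$$
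Then $\log s\sim j\log(1/\theta^2)$, so $\Lambda\ll\theta^2k$.

Let $z_0$ be the least positive integer with the parity of $k$ such that $(1-\varepsilon)^2z_0^2\ge2k\Lambda$. Let $N=\lfloor\varepsilon\theta z_0/\pi\rfloor$. Then $z_0\ll k$ and $\Lambda\ll N$. With $z=z(v)$, define
$$g=\sin^{2N}\!\Big(\frac{\pi z}{2z_0}\Big),\qquad\psi=g\cos(\theta(z-z_0)).$$
Splitting at $|z|=(1-\varepsilon)z_0$ and using Hoeffding's inequality gives
$$\|\psi\|_2^2\le2e^{-\Lambda}+\cos^{4N}(\pi\varepsilon/2)\le3e^{-\Lambda}.\tag{13}$$

**Degrees.** We have $e^{\mathrm i\omega z}=\prod_l(\cos\omega+\mathrm iv_l\sin\omega)$. The squared Walsh mass of this function is thus distributed over degrees as $\mathrm{Bin}(k,\sin^2\omega)$.

The function $g$ is a combination of such exponentials with $|\omega|\le\varepsilon\theta$ and coefficients of total modulus 1. Put
$$I=[\,4(1-\varepsilon)^4\theta^2k,\ 4(1+\varepsilon)^3\theta^2k\,].$$
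By Chernoff's bound and the triangle inequality, each of the following has $L^2$ norm at most $\zeta=e^{-\varepsilon^2\theta^2k/C}$:

- the part $\psi_{>j}$ of $\psi$ in degrees above $j$;
- the part of $g^2$ in degrees in $I$;
- the part of $g^2\cos(2\theta(z-z_0))$ in degrees outside $I$.

Now $2\psi^2=g^2+g^2\cos(2\theta(z-z_0))$. The second summand has squared norm at least $\mathbb P(z=z_0)\ge e^{-(1+O(\varepsilon))\Lambda}$, which is much larger than $\zeta^2$. Since $\psi^2$ is symmetric, some $J\in I$ satisfies
$$|\mathbb E\,\psi^2K_J|\ge e^{-(1+O(\varepsilon))\Lambda/2}.\tag{14}$$
Take $m=\binom kJ$. Then $\log m=(4+O(\varepsilon))\kappa\Lambda$ and $\tau=O(\theta\sqrt{\log\kappa})\ll1/\kappa$.

**The towers.** Let $B_{hi}=\psi(w_h\circ\xi_i)$ and $1/a=1/2+1/(2\kappa)$. We claim that
$$r^{1/a}\gamma_r(B)\le N_B:=Ck^{3/2}m^\tau\qquad\text{for all }r.$$

For $r<4s$, apply Lemma 4.4 with $\varphi=\psi$ and $M=1$. The claim follows from (13) and $r^{1/(2\kappa)}\le2e^{\Lambda/2}$.

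For $r\ge4s$, apply it with $\varphi=\psi_{>j}$ and $s_0=s$. Here $\|\varphi\|_2\le\zeta\le m^{-1/(2\kappa)}$. By (11), we may take
$$M=1+(j+1)(C\log\kappa)^{j/2}\le s^{1/12}.$$
The claim follows once $\kappa\ge6$.

**The product.** Apply Lemma 4.5 to $\Psi(w,x)=\psi(w\circ\operatorname{sgn}x)^2$. We have $\mathbb EY^2\le1$, and $m\rho^2\to\infty$ by (14). Hence
$$\frac{\|B\circ B\|_*}{N_B^2}\ge m^{3/2-(1+O(\varepsilon))/(8\kappa)}.$$
Since $2-1/c=3/2-1/(2\kappa(c))$, Lemma 4.2 gives hull dimension at least $(4-O(\varepsilon))\kappa$. Rescaling $\varepsilon$ completes the proof. ∎

### A.6 Proof of Theorem 4.8

If the relevant maximum is at least 2, both parts follow from Theorem 4.1. Otherwise fix $b<2$ above that maximum.

**Part 1.** Suppose $\mathcal R$ $\gamma$-shatters $n$ pairs, and use the notation $G$, $L$ and $\lesssim$ of A.2. The evaluated dictionary has nets of size at most $C2^j$ at Euclidean radius $\sqrt n\,2^{j(1/2-1/b)}$. Link each net point to a nearest point of the preceding net. This places the dictionary in the closure of $\sum_{j\ge0}\Delta_j$, where
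$$|\Delta_j|\le C2^j,\qquad|d|\le C\sqrt n\,2^{j(1/2-1/b)}\quad(d\in\Delta_j).$$

For $d\ne0$, apply (6) to $\mathcal G$ under the measure with weights $d_i^2/|d|^2$. For every $t\ge1$, this gives a subspace of codimension less than $t$ on which $d\circ G$ has width at most $C|d|\,t^{1/2-1/b}$.

Take $q=n/(C'L)$ with $C'$ large, and use $t=\max\{1,q2^{-j}\}$ for $d\in\Delta_j$. No dimension is removed when $t=1$, so the intersection $E$ of these subspaces has dimension at least $n/2$. By (2) and (3),
$$\gamma n\le C\sum_{j\ge0}\sqrt{(j+1)n}\,\max\{q,2^j\}^{1/2-1/b}\lesssim n^{1-1/b}.$$
Hence $\alpha(\mathcal R)\le b$.

**Part 2.** Construct $P_j$ and $\tilde P_l$ as in A.2, in $L^2(\mu_u)$ and $L^2(\mu_i)$, using the exponent $b$ for both. By (2),
$$W\big((P_j\otimes\tilde P_l)\mathcal R\big)\le C2^{(j+l)(1/2-1/b)}.$$
For $s\ge1$, the blocks with $j+l>s$ have total width at most $Cs2^{s(1/2-1/b)}$. By Sudakov's inequality, their entropy at radius $2^{-s/b}$ is at most $Cs^22^s$. The remaining blocks have total dimension at most $Cs2^s$, so the volumetric bound gives the same estimate. Since $b$ was arbitrary above the maximum, the logarithmic factors are absorbed. ∎

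## B Limitations

Our results concern polynomial exponents and do not track logarithmic factors. The statistical lower bounds hold along a sequence of sample sizes, as in (1). The hard towers are random constructions, so they do not contradict the Hölder rates of [1]. We determine exactly where the maximum rule fails, but not the exact worst exponent inside $(1,2)^2$. We report no experiments and make no claim about efficient training.
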